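\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Implementability for Surrogate Optimal Control with Reference-Taking Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the mechanism of Hespanhol and Aswani, in which a coordinator controls a constrained linear system by minimizing surrogate costs reported by strategic agents. Their implementability theorem says that reports which match the true marginal costs, and place no bounds on the trajectory, form an efficient Nash equilibrium. Its proof compares the KKT systems of three optimal control problems. We replace this comparison by two uses of one convexity inequality. As in the original, costs are strictly convex and differentiable, the surrogates can match the marginal costs, and agents are reference-taking: each treats the announced influence of its neighbors as fixed. We show by example that the last restriction, which the original proof uses but its statement omits, cannot be dropped. We also show that tightening the reported bounds, or changing one term of the fee, gives an efficient equilibrium against every deviation that keeps the coordinator's problem feasible.
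\end{abstract}

\section{Introduction}

A coordinator who runs a shared plant, such as a power grid or the heating of a building, depends on its users to reveal what they want. Payments of Groves type \cite{groves} make honesty optimal, and incentives for truthful reporting have been studied in model predictive control \cite{tanaka}. To avoid transmitting whole cost functions, a line of work following \cite{kelly} lets each agent choose from a parameterized family of surrogates \cite{yang,johari,farhadi}. Another line charges each agent prices that are quoted by the others \cite{hurwicz,sinha}.

Hespanhol and Aswani \cite{ha} combined these devices for agents whose linear dynamics are coupled. Their main result \cite[Theorem~1]{ha} exhibits a message profile that supports the efficient trajectory as an equilibrium. After two lemmas on the agents' behavior, its proof matches the Karush--Kuhn--Tucker (KKT) conditions of the true problem, the surrogate problem, and each agent's own problem. We are not aware of another proof.

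\subsection{Contributions}

Our first contribution is a shorter proof, for the same mechanism and the same messages (Theorem~\ref{thm:main}). We do not compare KKT systems, and we use neither lemma of \cite{ha}. The only multiplier in the proof is the one that the mechanism itself computes. The ingredients are classical: matching marginal costs at the optimum is the idea behind \cite{yang,johari}, and reading a multiplier as a price is ordinary Lagrangian decomposition.

Our second contribution concerns the meaning of the theorem. The proof in \cite{ha} tests only those deviations that leave the influence of an agent's neighbors at its announced value. We call this notion a \emph{reference-taking} equilibrium, and Theorem~\ref{thm:main} establishes it in full. However, the definition of equilibrium printed in \cite{ha} allows all deviations. Under that literal reading the theorem is false (Proposition~\ref{prop:counter}), so we do not prove it. We prove instead that all of it survives except the claim that the reported bounds are infinite, provided that agents cannot gain by making the surrogate problem infeasible. Infinite bounds can also be kept if one term of the fee is changed (Theorem~\ref{thm:all}).

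\subsection{Outline}

Sects.~\ref{sec:model} and~\ref{sec:mech} recall the model and the mechanism. Sect.~\ref{sec:eq} contains the proofs, and Sect.~\ref{sec:case} gives the counterexample.

\section{System Model}\label{sec:model}

There are $I$ agents and a horizon $T$. For $k=0,\dots,T-1$, the state of agent $i$ evolves as
\begin{equation}\label{eq:dyn}
\textstyle x^{(i)}_{k+1}=\sum_{j=1}^I A_{ij}x^{(j)}_k+B_iu^{(i)}_k,
\end{equation}
where $A_{ij}=0$ if subsystem $j$ does not act on subsystem $i$. We write $z_i=(x^{(i)},u^{(i)})$ for a state/input sequence of agent $i$, and $z=(z_1,\dots,z_I)$. For any $z$, define the \emph{residual}
\begin{equation}\label{eq:res}
\textstyle r^{(i)}_k(z)=\sum_{j=1}^I A_{ij}x^{(j)}_k+B_iu^{(i)}_k-x^{(i)}_{k+1}.
\end{equation}
The map $r$ is linear, and the dynamics read $r(z)=0$.

\subsection{Agent Model}

Let $Z_i$ be the set of sequences $z_i$ that start at the given state $\bar x^{(i)}_0$ and whose states and inputs lie in given polytopes $\mathbb X_i$ and $\mathbb U_i$. The dynamics are not imposed in $Z_i$. Agent $i$ has the private cost
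\begin{equation}
\textstyle V_i(z_i)=g_i(x^{(i)}_T)+\sum_{k=0}^{T-1}l_i(x^{(i)}_k,u^{(i)}_k),
\end{equation}
with $g_i$ and $l_i$ strictly convex and differentiable.

\subsection{Principal Model}

All inputs are chosen by a coordinator, the \emph{principal}, who knows the dynamics and constraints but not the costs. Put $Z=Z_1\times\dots\times Z_I$ and $\mathcal F=\{z\in Z: r(z)=0\}$. The principal would like to solve
\begin{equation}
\textstyle \min_{z\in\mathcal F}\ V(z),\qquad V(z)=\sum_i V_i(z_i).\tag{OCP-T}
\end{equation}
We assume that $\mathcal F$ is nonempty. Then OCP-T has a unique solution $z^*=(x^*,u^*)$, the \emph{efficient trajectory}.

\section{Mechanism Specification}\label{sec:mech}

\subsection{Low-Communication Mechanism}

Agent $i$ sends a message
\[
m_i=(v^{(i)},w^{(i)},\tilde\lambda^{(i)},\tilde J^{(i)},\tilde x^{(i)}).
\]
Here $v^{(i)}$ and $w^{(i)}$ hold one real weight for each coordinate of $x^{(i)}$ and $u^{(i)}$, and $\tilde J^{(i)}$ is a box of possibly infinite bounds on $z_i$. The vectors $\tilde\lambda^{(i)}$ and $\tilde x^{(i)}$ are forecasts of the agent's multipliers and states.

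The principal announces a family $f(\cdot\,;v)$ of strictly convex, differentiable functions on $\mathbb R$. The surrogate cost of agent $i$ is
\[
\textstyle S_i(z_i)=\sum_{h,k}f(x^{(i)}_{h,k};v^{(i)}_{h,k})+\sum_{h,k}f(u^{(i)}_{h,k};w^{(i)}_{h,k}),
\]
where $h$ runs over coordinates and $k$ over stages. With $\tilde J=\prod_i\tilde J^{(i)}$, the outcome $z(m)$ is the unique solution of
\begin{equation}
\textstyle \min_{z\in\mathcal F\cap\tilde J}\ S(z),\qquad S(z)=\sum_iS_i(z_i).\tag{OCP-S}
\end{equation}
The principal also computes a Lagrange multiplier $\lambda(m)$ for the dynamics, that is, a vector such that\footnote{This is the usual KKT multiplier, with the sign used in \cite{ha}. It exists because a minimizer of a differentiable convex function under finitely many linear constraints always has KKT multipliers \cite[Ch.~3]{bertsekas}. To get \eqref{eq:mult}, write $Z\cap\tilde J=\{z:Gz\le b\}$, let $\beta\ge0$ be the multiplier of these constraints, and let $L$ be the convex function in \eqref{eq:mult}. Stationarity and complementary slackness give $\nabla L(z(m))^\top(z-z(m))=\beta^\top(b-Gz)\ge0$ on $Z\cap\tilde J$.}
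\begin{equation}\label{eq:mult}
z(m)\text{ minimizes } S(z)+\langle\lambda(m),r(z)\rangle\text{ on } Z\cap\tilde J.
\end{equation}

From the forecasts of the other agents, the principal forms a \emph{reference} and a price for agent $i$:
\begin{equation}\label{eq:ref}
c^{(i)}_k=\sum_{j\ne i}A_{ij}\tilde x^{(j)}_k,\qquad
\Lambda_{-i,k}=\sum_{j\ne i}A_{ji}^\top\tilde\lambda^{(j)}_k .
\end{equation}
The price defines the charge
\begin{equation}\label{eq:q}
\textstyle q_i(z_i)=\sum_{k=0}^{T-1}\Lambda_{-i,k}^\top(x^{(i)}_k-\hat x^{(i)}_k),
\end{equation}
where the baseline $\hat x^{(i)}$ is any function of the others' messages $m_{-i}$. Thus agent $i$ can change neither $c^{(i)}$ nor the function $q_i$. Its fee is this charge plus two forecast penalties:
\begin{multline}\label{eq:fee}
p_i(m)=q_i(z_i(m))+\|\tilde x^{(i)}-x^{(i)}(m)\|_2^2\\
+\|\tilde\lambda^{(i)}-\lambda^{(i)}(m)\|_2^2 .
\end{multline}

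We spell out two assumptions that are implicit in \cite{ha}.
\begin{itemize}
\item[(A1)] There are weights for which $\nabla S(z^*)=\nabla V(z^*)$.
\item[(A2)] If OCP-S has several multipliers, the choice among them depends only on its data $(v,w,\tilde J)$.
\end{itemize}
Without (A1), the messages described in \cite[Theorem~1]{ha} do not exist. It holds whenever $v\mapsto f'(s;v)$ is onto $\mathbb R$ for every $s$, as for $f(s;v)=(s-v)^2$. Assumption (A2) is used in the proof of \cite[Lemma~1]{ha}.

\subsection{Definition of Equilibrium}

The total cost of agent $i$ is $C_i(m)=V_i(z_i(m))+p_i(m)$. If OCP-S is infeasible, \cite{ha} suggests applying some feasible input, but the fee \eqref{eq:fee} is then undefined. We set $C_i(m)=+\infty$ in that case. A profile $m$ for which OCP-S is feasible is a \emph{Nash equilibrium} if
\begin{equation}\label{eq:ne}
C_i(m)\le C_i(m_i',m_{-i})
\end{equation}
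for every agent $i$ and every message $m_i'$.

The agents of \cite{ha} know only their own blocks $A_{ii}$ and $B_i$ of the dynamics, and they see their neighbors through $c^{(i)}$. Given $m_{-i}$, agent $i$ therefore faces the problem
\begin{equation}
\begin{aligned}
\min_{z_i\in Z_i}\ & V_i(z_i)+q_i(z_i)\\
\text{s.t. }\ & x^{(i)}_{k+1}=A_{ii}x^{(i)}_k+B_iu^{(i)}_k+c^{(i)}_k\quad\forall k .
\end{aligned}\tag{OCP-A}
\end{equation}
We call $m$ a \emph{reference-taking Nash equilibrium} if \eqref{eq:ne} holds whenever $z_i(m_i',m_{-i})$ is feasible for OCP-A. This is the notion verified in \cite{ha}, whose proof ends by checking that $z_i^*$ solves OCP-A.

\section{Equilibrium Characterization}\label{sec:eq}

We need two observations. The first is that optimality in a convex problem depends on the objective only through its gradient at the optimum.

\begin{lemma}\label{lem:swap}
Let $\phi$ and $\psi$ be convex and differentiable, with $\nabla\phi(a)=\nabla\psi(a)$. If $a$ minimizes $\phi$ on a convex set $K$, then $a$ minimizes $\psi$ on $K$.
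\end{lemma}

\begin{proof}
For $z\in K$, the derivative of $\phi$ at $a$ in the direction $z-a$ is nonnegative. Hence
\[
\psi(z)-\psi(a)\ge\nabla\psi(a)^\top(z-a)=\nabla\phi(a)^\top(z-a)\ge0.\qedhere
\]
\end{proof}

The second is that $q_i$ charges agent $i$ for the residual that it creates in the other subsystems.

\begin{lemma}\label{lem:fee}
If $z=(z_i,z^*_{-i})$, then
\[
\textstyle q_i(z_i)-q_i(z_i^*)=\sum_{j\ne i}\langle\tilde\lambda^{(j)},r^{(j)}(z)\rangle .
\]
\end{lemma}

\begin{proof}
Since $r(z^*)=0$, we have $r^{(j)}_k(z)=A_{ji}(x^{(i)}_k-x^{*(i)}_k)$ for $j\ne i$. Multiply by $\tilde\lambda^{(j)\top}_k$ and sum over $j\neq i$ and $k$.
\end{proof}

We can now prove the main theorem. Written out by coordinates, \eqref{eq:msg} below is exactly the list of conditions on the messages in \cite[Theorem~1]{ha}.

\begin{theorem}[Implementability]\label{thm:main}
Under (A1) and (A2), there is a profile $m^*$ with
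\begin{equation}\label{eq:msg}
\begin{gathered}
\nabla S(z^*)=\nabla V(z^*),\qquad \tilde x=x^*,\qquad \tilde\lambda=\lambda(m^*),\\
\text{all bounds in $\tilde J$ infinite.}
\end{gathered}
\end{equation}
For every such profile, $z(m^*)=z^*$, each $z_i^*$ solves OCP-A, and $m^*$ is a reference-taking Nash equilibrium.
\end{theorem}

\begin{proof}
Choose infinite bounds and weights as in (A1). By (A2) these fix the multiplier, so the forecasts can then be set as in \eqref{eq:msg}.

Now let $m^*$ satisfy \eqref{eq:msg}. Since $z^*$ minimizes $V$ on $\mathcal F$, Lemma~\ref{lem:swap} shows that it minimizes $S$ on $\mathcal F$. So $z(m^*)=z^*$.

By \eqref{eq:mult}, $z^*$ then minimizes $S+\langle\tilde\lambda,r\rangle$ on $Z$. Lemma~\ref{lem:swap} lets us change $S$ back to $V$, which gives
\begin{equation}\label{eq:key}
V(z^*)\le V(z)+\langle\tilde\lambda,r(z)\rangle\qquad\forall z\in Z.
\end{equation}
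Let $z_i$ be feasible for OCP-A and take $z=(z_i,z^*_{-i})$. Because $\tilde x=x^*$, the constraint of OCP-A says that $r^{(i)}(z)=0$, and $z_i^*$ also satisfies it. By Lemma~\ref{lem:fee}, \eqref{eq:key} becomes
\begin{equation}\label{eq:best}
V_i(z_i^*)+q_i(z_i^*)\le V_i(z_i)+q_i(z_i).
\end{equation}
Thus $z_i^*$ solves OCP-A. The penalties in \eqref{eq:fee} vanish at $m^*$ and are never negative, so \eqref{eq:best} gives \eqref{eq:ne} for every deviation whose outcome for agent $i$ is $z_i$.
\end{proof}

Reference-taking entered only through $r^{(i)}(z)=0$. A general deviation also makes the principal move the neighbors of agent $i$, and this equation can then fail. The next result gives two remedies. The first reuses the device of equal upper and lower bounds from \cite[Lemma~2]{ha}, now as the equilibrium message. The second uses the Groves-type payment of \cite{yang,johari}, and the argument for it is essentially theirs.

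\begin{theorem}[Unrestricted deviations]\label{thm:all}
Assume (A1) and (A2), and recall that infeasible profiles cost $+\infty$.
\begin{itemize}
\item[(a)] Keep the mechanism unchanged, and replace the last line of \eqref{eq:msg} by $\tilde J=\{z^*\}$. Such a profile exists, and it is a Nash equilibrium with outcome $z^*$.
\item[(b)] Keep \eqref{eq:msg} unchanged, and replace $q_i(z_i(m))$ in \eqref{eq:fee} by $\sum_{j\ne i}S_j(z_j(m))$. Then $m^*$ is a Nash equilibrium with outcome $z^*$.
\end{itemize}
\end{theorem}

\begin{proof}
The profiles are constructed as before. The outcome is $z^*$, by the bounds in (a) and by Theorem~\ref{thm:main} in (b). So the penalties vanish, and it suffices to compare the other terms of $C_i$. Let a deviation of agent $i$ have outcome $z\in\mathcal F$.

(a) The bounds of the other agents force $z=(z_i,z^*_{-i})$. Efficiency of $z^*$ gives $V_i(z_i)\ge V_i(z_i^*)$. Since $r(z)=0$, Lemma~\ref{lem:fee} gives $q_i(z_i)=q_i(z_i^*)$.

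(b) The convex function $V_i(z_i)+\sum_{j\ne i}S_j(z_j)$ does not depend on $m_i$ and has the same gradient as $V$ at $z^*$. By Lemma~\ref{lem:swap}, $z^*$ minimizes it on $\mathcal F$.
\end{proof}

Three remarks are in order. First, the two lemmas of \cite{ha} describe what an equilibrium must satisfy and which trajectories an agent can force. Neither is needed to check a given profile. Second, our proofs work for whichever multiplier the principal selects, since it is never identified with a multiplier of OCP-T or OCP-A. Third, like \cite[Theorem~1]{ha}, these are existence results, and we do not claim that every equilibrium is efficient.

\section{Two-Room Case Study}\label{sec:case}

We now show that Theorem~\ref{thm:main} does not extend to all deviations. Consider two rooms, with air flowing from the second into the first. Their scalar temperature offsets obey
\begin{equation}
x^{(1)}_{k+1}=x^{(2)}_k+u^{(1)}_k,\qquad x^{(2)}_{k+1}=x^{(2)}_k+u^{(2)}_k .
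\end{equation}
Let $T=2$, $\bar x_0=(0,6)$, $\mathbb X_i=\mathbb U_i=[-10,10]$, $l_i(x,u)=x^2+u^2$, and $g_i(x)=x^2$. This instance meets every assumption of \cite{ha}, including that the constraint sets contain the origin and the costs are minimized there. For $f(s;v)=(s-v)^2$, (A1) holds with zero weights.

\begin{proposition}\label{prop:counter}
Consider this instance with the fee \eqref{eq:fee}, any family $f$, any baseline $\hat x$, and any multiplier rule satisfying (A2). No profile with outcome $z^*$ and infinite bounds is a Nash equilibrium.
\end{proposition}

\begin{proof}
We first find $z^*$, ignoring the constraints $[-10,10]$. Fix $s=x^{(2)}_1$, so that $u^{(2)}_0=s-6$. Each of the other three inputs minimizes an expression $u^2+(a+u)^2$, whose least value $a^2/2$ is attained at $u=-a/2$. This leaves
\[
V_1=18+\tfrac12s^2,\qquad V_2=36+(s-6)^2+\tfrac32s^2 .
\]
The sum is least at $s=2$, which gives
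\[
\begin{aligned}
x^{*(1)}&=(0,3,1),& u^{*(1)}&=(-3,-1),\\
x^{*(2)}&=(6,2,1),& u^{*(2)}&=(-4,-1).
\end{aligned}
\]
This trajectory satisfies the constraints, so it is $z^*$. Since $A_{21}=0$, we have $q_1\equiv0$. Hence $C_1\ge V_1(z_1^*)=20$ at any profile with outcome $z^*$.

Let agent 1 deviate to bounds that force $x^{(1)}=(0,3,0)$ and $u^{(1)}=(-3,0)$. Agent 2 has infinite bounds, so OCP-S remains feasible: take $x^{(2)}=(6,0,0)$ and $u^{(2)}=(-6,0)$. Let agent 1 also set its forecasts to the resulting states and multipliers, as (A2) permits. Its fee is then zero, and its total cost is $18<20$.
\end{proof}

The deviation makes the principal cool room 2 for the benefit of room 1. It is profitable because the fee prices the influence of an agent on its neighbors, but not the influence that the agent obtains from them.

\section{Conclusion}

For reference-taking agents, the implementability theorem of \cite{ha} follows from exchanging the true and surrogate costs twice, once in the objective and once in the Lagrangian. Against all feasible deviations, its messages need not form an equilibrium. Tight bounds or a Groves-type fee restore an efficient equilibrium in that stronger sense.

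\end{document}
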